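\documentclass{amsart}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\e}{\mathrm{e}}

\begin{document}

\title[Limits to pathwise continuity of closed networks]{Limits to the Pathwise Continuity of Large Closed Queueing Networks with Bottlenecks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns Abramov's closed network of $N$ units, which has a state dependent single-server hub and exponential satellite stations, one of them a bottleneck. The service distribution in the hub is memoryless up to a small error $\epsilon$. We compare the network with its exponential counterpart by the least fraction of time, over all couplings, during which the two queue lengths at a station differ, and let $N\to\infty$. For a non-bottleneck station with routing probability $p$ and load $\rho(t)$ close enough to one, the worst value of this fraction has the exact order of the time average of $\min\{1,p\epsilon\log\frac1{1-\rho(t)}\}$. The same is true within the classes NBU and NWU. The logarithm is due to the second moment alone. If that moment has its exponential value, the fraction is $O(p\epsilon)$ at every load. Otherwise it is $1-O(p\epsilon)$ in the heavy traffic limit, and at the bottleneck it tends to one with no heavy traffic assumption.
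\end{abstract}
\maketitle

\section{Introduction}

The subject of this paper is how far the continuity theorems of Abramov \cite{A09} can be strengthened. Those theorems compare queue-length distributions at a single time. We ask \textit{whether the queue-length processes themselves can be made to coincide most of the time}.

The network has $N$ units, a hub and $k$ satellite stations. At time $0$ all units are in the hub, which serves them one at a time. A service that begins with $K$ units in the hub lasts $\zeta/K$. The variables $\zeta$ of different services are independent and positive, with distribution function $G(x)$, mean $1/\lambda$ and second moment $r$. A served unit goes to station $j$ with probability $p_j>0$. That station has one exponential server of rate $N\mu_j$ and sends its units back to the hub. We assume $\mu_j>\lambda p_j$ for $j<k$ and $\mu_k<\lambda p_k$, so station $k$ is the bottleneck. The Markovian prototype of the model is due to Kogan and Liptser \cite{KL}, and this hub was introduced in \cite{A01}.

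As in \cite{A09}, the distribution is assumed to be nearly memoryless in the sense of Azlarov and Volodin \cite{AV}:
\begin{equation}\label{alm}
\sup_{x,y\ge0}|G(x)-G_y(x)|\le\epsilon,\qquad G_y(x)=\PP\{\zeta\le x+y\mid\zeta>y\}.
\end{equation}
Throughout, \eqref{alm} holds with $\epsilon\le\epsilon_0$, where $\epsilon_0$ is a small absolute constant. The letters $c,C$ denote positive absolute constants that may change from line to line.

For large $N$, the load of station $j$ at time $t$ is
$$
\rho_j(t)=\frac{\lambda p_j\overline q(t)}{\mu_j},\qquad
\overline q(t)=1-\Big(1-\frac{\mu_k}{\lambda p_k}\Big)(1-\e^{-\lambda p_kt}).
$$
For $j<k$, the limiting queue-length distribution found in \cite{A09} has a geometric tail with a parameter $\varphi_j(t)$. Under the further assumption
\begin{equation}\label{r}
r>2/\lambda^2,
\end{equation}
Theorem 4.1 of \cite{A09} states a bound that implies $|\varphi_j(t)-\rho_j(t)|\le4\epsilon[1-\rho_j(t)]/p_j$. Theorem 4.2 there halves the bound if $G$ is NBU ($G_y\ge G$ for all $y$) or NWU ($G_y\le G$ for all $y$). The error is proportional to $1-\rho_j(t)$, so the closeness asserted there does not deteriorate in heavy traffic.

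To compare processes we use
$$
d_T(X,X')=\inf\frac1T\int_0^T\PP\{X(t)\ne X'(t)\}\,\mathrm dt.
$$
The infimum is over all couplings, including those that look into the future. This is the finite-horizon form of Ornstein's $\bar d$-distance \cite{O}, and it satisfies the triangle inequality. Let $Q_{j,N}$ be the queue-length process of station $j$. Let $Q^0_{j,N}$ be the same process when $G(x)=1-\e^{-\lambda x}$. Put
$$
D_{j,N}=d_T(Q_{j,N},Q^0_{j,N}),\qquad b_j=p_j\Big(\frac{\lambda^2r}2-1\Big),\qquad
\Lambda(\rho)=\log\frac{\e}{1-\rho}.
$$

We prove that for $j<k$ and $N\to\infty$, the distance $D_{j,N}$ is the time average of $\min\{1,|b_j|\Lambda(\rho_j(t))\}$, up to absolute factors and an additive error $Cp_j\epsilon$. Thus pathwise continuity is uniform in the load when $r=2/\lambda^2$. It breaks down in heavy traffic for every other distribution satisfying \eqref{alm}, and in particular under \eqref{r}. At the bottleneck, $D_{k,N}\to1$ whenever $r\ne2/\lambda^2$.

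The explanation is that a non-bottleneck station behaves, within $Cp_j\epsilon$, as an $M/M/1$ queue whose clock runs at speed $1+b_j$. Stationary distributions cannot detect a change of clock. A coupling of paths, however, loses a fraction of order $|b_j|$ at each of about $\Lambda$ time scales. The main point of the lower bound is that no coupling can share these losses between scales.

Continuity of queues in the topology of weak convergence was established by Kennedy \cite{K} and Whitt \cite{W}. Bounds under \eqref{alm} for characteristics of loss systems are given in \cite{A08a,A08b}. Later quantitative work includes error bounds for stationary distributions \cite{GW,BS} and for diffusion-scaled paths \cite{BDM}. These results do not concern equality of unscaled paths. The couplings of V\"ollering \cite{Vo} and of Ernst, Kendall, Roberts and Rosenthal \cite{EKRR} do, but they optimize the time of the first disagreement. Marton \cite{M} bounds the $\bar d$-distance to a contracting Markov chain by relative entropy. Bounds of that type contain a power of the mixing time, which here is of order $(1-\rho)^{-2}$. We know of no earlier lower bound for queues that grows with the load as ours does, and of no earlier bound on this distance for the $GI/M/1$ queue that is uniform in the load.

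Two ideas in the upper bound are borrowed. Coupling along a dyadic hierarchy goes back to Koml\'os, Major and Tusn\'ady \cite{KMT}; see also the use of bridges in \cite{AJK}. Correcting a test function by a residual time is a device used by Braverman and Scully \cite{BS}. No theorem of \cite{A09} is used in our proofs.

The paper proceeds from the simplest systems to the network. Section \ref{clock} proves the lower bound for two Markovian systems with different clocks. Section \ref{frozen} treats one station with constant load and general $G$. Section \ref{main} states and proves the main results. Two technical estimates are derived in the Appendix.

\section{Two Markovian systems, one of which has a faster clock}\label{clock}

\subsection{The case of Brownian motion}
For real $n\ge0$ and paths $x,x'$ on $[0,1]$, let
$$
\chi_n(x,x')=\inf_{a\in\mathbb R}\int_0^1\min\{1,\e^n|x(t)-x'(t)-a|\}\,\mathrm dt .
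$$
This pseudometric is nondecreasing in $n$. It is at most the measure of $\{x\ne x'\}$ and at most $\e^n\sup|x-x'|$. It is unchanged if a constant is added to one path, or the same function to both. For $s\ge1$,
\begin{equation}\label{scale}
\chi_n(x,x')\le\chi_n(sx,sx')\le s\chi_n(x,x').
\end{equation}
For $0<v\le1$, let $\mathcal E(n,v)$ be the infimum of $\E\chi_n(B,\e^vB')$ over all couplings of standard Brownian motions $B,B'$. Put $\mathcal A(n,v)=1-\mathcal E(n,v)$.

Apply the triangle inequality to the laws of $B,\e^vB,\dots,\e^{Mv}B$ and use \eqref{scale}. For positive integers $M\le1/v$ this gives
\begin{equation}\label{chain}
\mathcal E(n,Mv)\le M\e^{Mv}\mathcal E(n,v).
\end{equation}
Next, the functional $\int_0^{1/2}\cos(x(t+\frac12)-x(t))\,\mathrm dt$ is $2$-Lipschitz for $\chi_0$. Its mean at $x=\sigma B$ is $\frac12\e^{-\sigma^2/4}$. Hence, for an absolute constant $\gamma_0\in(0,1]$,
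\begin{equation}\label{seed}
\mathcal E(0,v)\ge\gamma_0v.
\end{equation}

\begin{lem}\label{sub}
There is an absolute constant $C_1$ such that, for all $n_1,n_2,m\ge0$,
$$
\mathcal A(n_1+n_2+m,v)\le\mathcal A(n_1,v)\,\mathcal A(n_2,v)+C_1\e^{-m/2}.
$$
\end{lem}

\begin{proof}
By monotonicity it suffices to treat $m=\log(2M)$ with $M$ a positive integer. Put $n=n_1+n_2+m$. By Kantorovich duality \cite[Theorem 5.10]{Vi}, there is a functional $F$, $1$-Lipschitz for $\chi_{n_2}$, with
$$\E F(B)-\E F(\e^vB)\ge\mathcal E(n_2,v)-1/M.$$
Its oscillation is at most one.

Let $(x,x')$ be any coupling of $B$ and $\e^vB'$. For $a\in\mathbb R$, put
$$u=(1-\e^n|x-x'-a|)^+,\qquad u_1=(1-\e^{n_1}|x-x'-a|)^+.$$
Cut $[0,1]$ into $\lceil M\e^{2n_1}\rceil$ equal blocks, and each block into $M$ equal cells. The length $w$ of a cell satisfies $\e^n\sqrt w\ge\e^{n_2}$. For a cell $J=[s,s+w]$, write $x_J(t)=w^{-1/2}(x(s+wt)-x(s))$. The average of $u$ over $J$ is at most
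$$1-\chi_{n_2}(x_J,x'_J)\le1-F(x_J)+F(x'_J).$$
The variables $F(x_J)$ are independent and identically distributed, and so are the $F(x'_J)$. Therefore, on each block $I$,
$$
\operatorname{av}_Iu\le\mathcal A(n_2,v)+\Xi_I,
$$
where $\Xi_I\ge0$ does not depend on $a$, and $\E\Xi_I\le CM^{-1/2}$ for every coupling.

Where $u>0$ we have $u_1\ge1-1/M$. Hence
\begin{align*}
\operatorname{av}_Iu&\le\Big(\inf_Iu_1\Big)\operatorname{av}_Iu+\e^{n_1}\operatorname{osc}_I(x-x')+1/M\\
&\le\mathcal A(n_2,v)\operatorname{av}_Iu_1+\Xi_I+\e^{n_1}\operatorname{osc}_I(x-x')+1/M.
\end{align*}
By Brownian scaling, the oscillation term also has mean at most $CM^{-1/2}$. Average over the blocks, take the supremum over $a$, and then take expectations.
\end{proof}

\begin{thm}\label{BM}
For $n\ge0$ and $0<v\le1$, we have $\mathcal A(n,v)\le C\e^{-c\sqrt{nv}}$.
\end{thm}

\begin{proof}
Define $\gamma_{i+1}=\gamma_i(1-2^{-i-2})\exp(-4^{-i-1})$. Then $\gamma=\inf_i\gamma_i>0$. Choose $C_2\ge1$ so that $m_i=C_2(i+1)$ satisfies $C_1\e^{-m_i/2}\le\gamma2^{-2i-5}$ for all $i\ge0$. Put $n_0=0$ and $n_{i+1}=2n_i+m_i$, so that $n_i\le2C_22^i$. We claim that
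\begin{equation}\label{ind}
\mathcal E(n_i,v)\ge\gamma_i2^iv\qquad(0<v\le4^{-i}).
\end{equation}
For $i=0$ this is \eqref{seed}. Assume it for $i$, and first let $v\in[\frac124^{-i-1},4^{-i-1}]$. Then $y=\gamma_i2^iv$ lies in $[\gamma2^{-i-3},2^{-i-2}]$, and Lemma \ref{sub} gives
$$
\mathcal E(n_{i+1},v)\ge2y-y^2-\gamma2^{-2i-5}\ge2y(1-2^{-i-2}).
$$
Any smaller $v$ has an integer multiple in that interval. So \eqref{chain} completes the induction.

Given $v$, use \eqref{ind} with the largest admissible $i$. It shows that
$$\mathcal A(n_*,v)\le1-\gamma\sqrt v/2,\qquad n_*=2C_2/\sqrt v.$$
Iterating Lemma \ref{sub}, we obtain for every integer $l\ge0$
$$
\mathcal A(l(n_*+m),v)\le\e^{-l\gamma\sqrt v/2}+\frac{2C_1}{\gamma\sqrt v}\,\e^{-m/2}.
$$
We may assume $nv\ge1$. Take $m=2C_2\sqrt n\ge n_*$ and $l=\lfloor n/(2m)\rfloor$, so that $l(n_*+m)\le n$. The first term is at most $C\e^{-c\sqrt{nv}}$. The second is at most $C\sqrt n\,\e^{-\sqrt n}$, which has a bound of the same form.
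\end{proof}

\subsection{The case of the $M/M/1$ queue}
Let $Y$ be the queue length of an $M/M/1$ system with arrival rate $\rho<1$ and service rate $1$. It starts empty unless stated otherwise. Write $Y^\kappa(s)=Y(\kappa s)$ and
$$\Delta(\kappa,\rho)=\lim_{S\to\infty}d_S(Y,Y^\kappa).$$
For the stationary versions, $Sd_S$ is superadditive, so their limit exists and equals $\sup_Sd_S$. Two queues driven by the same Poisson processes coincide once the longer one has emptied. Hence the limit is the same for the empty start. Rescaling time and using the triangle inequality, we get
\begin{equation}\label{group}
\Delta(1/\kappa,\rho)=\Delta(\kappa,\rho),\qquad\Delta(\kappa^M,\rho)\le M\Delta(\kappa,\rho)\quad(M=1,2,\dots).
\end{equation}
Put $\psi(x)=x/(1+x)$.

\begin{thm}\label{MM1}
There is an absolute constant $\Lambda_0$ such that, if $\frac12\le\kappa\le\frac32$ and $\Lambda(\rho)\ge\Lambda_0$, then
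$$\Delta(\kappa,\rho)\ge\psi\big(c|\kappa-1|\Lambda(\rho)\big).$$
\end{thm}

\begin{proof}
By \eqref{group}, it suffices to prove $\Delta(\e^{2v},\rho)\ge\psi(cv\Lambda)$ for $0<v\le1$. Take $Y$ stationary and $S=1/(1-\rho)$. Let $W(s)=\Pi'(\rho s)-\Pi(s)$ be its net input, where $\Pi,\Pi'$ are independent unit Poisson processes. On $[0,\e^2S]$ we have $Y=Y(0)+W$, unless $Y(0)<-\min W$. That event has probability at most $(1-\rho)\E(-\min W)\le CS^{-1/2}$.

By \cite{KMT}, a unit Poisson process can be coupled with a Brownian motion so that $\E\sup_{s\le u}|\Pi(s)-s-B(s)|\le C\log(2+u)$. The drift of $W$ over $[0,\e^2S]$ is bounded. So for $1\le\kappa\le\e^2$, the path
$$t\mapsto W(\kappa St)/\sqrt{(1+\rho)S},\qquad0\le t\le1,$$
is within $CS^{-1/2}\Lambda$ of a copy of $\sqrt\kappa B$ in expected uniform distance. The triangle inequality for $\chi_n$ gives
$$\Delta(\e^{2v},\rho)\ge\mathcal E(n,v)-C\e^nS^{-1/2}\Lambda.$$
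With $n=\Lambda/4$, Theorem \ref{BM} yields
\begin{equation}\label{large}
1-\Delta(\e^{2v},\rho)\le C\e^{-c\sqrt{v\Lambda}}.
\end{equation}

Choose $x_0\ge1$ so that the right side is at most $\frac12$ when $v\Lambda\ge x_0$. In that range \eqref{large} implies the assertion. Now let $v\Lambda<x_0$ and $\Lambda\ge\Lambda_0:=2x_0$. Take an integer $M$ with $x_0\le Mv\Lambda\le2x_0$. Then $Mv\le1$, and \eqref{group} gives $\Delta(\e^{2v},\rho)\ge1/(2M)\ge v\Lambda/(4x_0)$.
\end{proof}

\section{A satellite station with constant load and a general distribution $G(x)$}\label{frozen}

Fix $p\in(0,1]$ and $\rho\in(0,1)$, and rescale $\zeta$ so that $\lambda=1$. Put
$$\eta=p\epsilon,\qquad b=p(r/2-1).$$
Let an age $\alpha(s)$ grow at speed $\rho/p$ and be reset to zero on reaching successive independent copies of $\zeta$. The first copy is conditioned to exceed the initial age. At each reset, a unit joins a queue $X$ with probability $p$. At the points of an independent unit Poisson process, called service epochs, a unit leaves if there is one. The process $Z=(X,\alpha)$ is Markov, and we write its states as $z=(i,y)$.

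We first bound the mean residual life $m(y)=\int_0^\infty\overline G_y(x)\,\mathrm dx$, where $\overline G_y=1-G_y$. For integers $l\ge0$ and $0\le x<4$,
$$\overline G_y(4l+x)=\overline G_y(4)\,\overline G_{y+4}(4)\cdots\overline G_{y+4l}(x).$$
The first $l$ factors are at most $\frac14+\epsilon\le\frac12$. Each factor changes by at most $2\epsilon$ when $y$ is replaced by $0$. So the product changes by at most $4\epsilon(l+1)2^{-l}$, and $|m(y)-1|\le C\epsilon$. Also $\int_0^\infty m(y)\overline G(y)\,\mathrm dy=r/2$. With $\xi(s)=p[1-m(\alpha(s))]$, it follows for small $\epsilon_0$ that
\begin{equation}\label{xi}
|\xi(s)|,\ |b|\le C\eta\le\tfrac14 .
\end{equation}

Write
$$\nabla f(i)=f(i+1)-f(i),\qquad\mathcal Df(i)=f((i-1)^+)-f(i),\qquad\mathcal L=\rho\nabla+\mathcal D.$$
Let $f_s(i)$ be smooth in $s$, with $f_s$ and $\partial_sf_s$ of polynomial growth in $i$, and let $g_s=\nabla f_s$. Then
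\begin{equation}\label{id}
\Big[\E(f_s+\xi(s)g_s)(X(s))\Big]_{s=0}^{s=L}
=\E\int_0^L\big[(\partial_s+\mathcal L)f_s+\xi(s)(\partial_s+\mathcal D)g_s\big](X(s))\,\mathrm ds.
\end{equation}
To see this, let $\beta(s)$ be the current $\zeta$ minus $\alpha(s)$, and consider
$$f_s(X(s))+p[1-\beta(s)]g_s(X(s)).$$
Just before a reset it equals $f_s+pg_s$, which is also its conditional mean just after. Between resets, $p[1-\beta]$ grows at speed $\rho$. The service epochs contribute the terms with $\mathcal D$. Finally, the conditional mean of $\beta(s)$ given the history of $Z$ is $m(\alpha(s))$. This proves \eqref{id}. The identity also holds for the arrival count $A(s)$ in place of $X(s)$, with $\mathcal D$ deleted.

Taking $f(i)=i^2$ and $f(i)=i$ in \eqref{id}, we obtain
\begin{align}
\E_zX(t)^2+(1-\rho)\int_0^t\E_zX(s)\,\mathrm ds&\le C(1+i^2+t),\label{mom}\\
\int_0^t\PP_z\{X(s)=0\}\,\mathrm ds&\le(1-\rho)t+\E_zX(t)+1.\nonumber
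\end{align}
In the same way, $\E_zA(t)\le t+1$. Put
$$V(i)=1+(1-\rho)|i|,\qquad\langle\phi\rangle=\frac1S\int_0^S\E\phi(Z(s))\,\mathrm ds.$$
In this section and the Appendix, $o(1)$ refers to $S\to\infty$. It is uniform over initial ages, bounded initial queues and $\rho$ in compact subsets of $(0,1)$. The last two inequalities give
\begin{equation}\label{av}
\langle V\rangle\le C+o(1),\qquad\langle\mathbf 1\{X=0\}\rangle\le1-\rho+o(1).
\end{equation}
By \eqref{mom}, a bounded shift of time changes $\langle\phi\rangle$ by $o(1)$ if $|\phi|\le CV$.

Now let $\frac12\le\kappa\le\frac32$. Let $L^*$ be the largest power of two not exceeding $(1-\rho)^{-2}$. Define
$$
\tau_L(z)=\sum_{l\ge0}V(l)\,\big|\PP_z\{X(L)=l\}-\PP_i\{Y^\kappa(L)=l\}\big|.
$$

\begin{lem}\label{dy}
Suppose that, from every $z=(i,y)$, the process $X$ can be coupled with $Y^\kappa$ started at $i$ so that $\PP\{X(t)\ne Y^\kappa(t)\}\le\delta$ for all $t\le1$. Then
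$$
d_S(X,Y^\kappa)\le3\delta+C\sum_{L=1,2,4,\dots,L^*}\langle\tau_L\rangle+o(1).
$$
\end{lem}

\begin{proof}
Let $\mathbf B_{z,L}$ be the following law of a path on $[0,L]$. Draw its endpoint from the $\PP_z$-law of $X(L)$, and join $i$ to that endpoint by a bridge of $Y^\kappa$. For dyadic $L$ we construct a path with law $\mathbf B_{z,L}$ that ends at $X(L)$. Let $e_L(z)$ denote the expected fraction of $[0,L]$ on which it differs from $X$. Such a path is always drawn from its conditional law given $Z$ on the same interval, so $Z$ keeps its Markov property.

The construction uses a repair step. Suppose a path ends at $X(L)$, and its law is within total variation distance $\theta$ of the law of $Y^\kappa$ started at $i$. The endpoint laws are then within $\theta$, so $\mathbf B_{z,L}$ is also within $\theta$ of the law of $Y^\kappa$. Thus the law of our path is within $2\theta$ of $\mathbf B_{z,L}$ and has the same endpoint law. Couple the two conditional laws given the endpoint maximally. This turns the path into one with law $\mathbf B_{z,L}$, keeps its endpoint, and alters it with probability at most $2\theta$.

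For $L=1$, take the assumed coupling. Replace $Y^\kappa$ by $X$ if their endpoints differ, and repair. This gives $e_1\le3\delta$.

For length $2L$, concatenate the paths constructed on the two halves. Replace the conditional law of the second half, and then the law of the first half, by that of $Y^\kappa$. This shows that the concatenation is within $\tau_L(z)+\E_z\tau_L(Z(L))$ of $Y^\kappa$ in total variation. After repair,
$$
e_{2L}(z)\le\tfrac12[e_L(z)+\E_ze_L(Z(L))]+2[\tau_L(z)+\E_z\tau_L(Z(L))].
$$
Hence $\langle e_{L^*}\rangle\le3\delta+4\sum_{L<L^*}\langle\tau_L\rangle+o(1)$.

Finally, cut time into blocks of length $L^*$, starting at $s_0\in[0,L^*]$. Let $H_l$ follow $X$ until $s_0$, follow the constructed paths on the first $l$ blocks, and then evolve as $Y^\kappa$. Condition on the past and on the state $z$ at the end of block $l$. The laws of $H_l$ and $H_{l+1}$ then differ only through the law of the next endpoint, and we couple these endpoints maximally.

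If the endpoints agree, the paths can be taken equal. If they are $i_1\ne i_2$, drive the two continuations by the same Poisson processes. The expected duration of disagreement is then at most $L^*+2(i_1+i_2)/(1-\rho)$. Since $(1-\rho)^{-2}\le2L^*$, the step from $H_l$ to $H_{l+1}$ costs an expected duration of at most $CL^*\tau_{L^*}(z)$.

The same meeting argument gives $d_S(H_0,Y^\kappa)=o(1)$. Sum over the blocks and average over $s_0$. We obtain $d_S(X,Y^\kappa)\le\langle e_{L^*}\rangle+C\langle\tau_{L^*}\rangle+o(1)$.
\end{proof}

Let us find $\delta$. Apply \eqref{id} to $A$ with $f_s(i)=\e^{-\rho(t-s)}\mathbf 1\{i=0\}$. It shows that each of the independent interarrival times $T_1,T_2,\dots$ of $X$ satisfies
$$\sup_t|\PP\{T_l>t\}-\e^{-\rho t}|\le C\eta.$$
In particular, $\E\e^{-T_l}\le\frac34$ for small $\epsilon_0$. Couple each $T_l$ monotonically with an exponential variable of rate $\rho$, and let $A'$ be the resulting Poisson process.

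Fix $t\le1$, and replace the summands in $\mathbf 1\{T_1+\dots+T_l\le t\}$ one at a time. A replacement matters only if the other summands total at most $1$, which has probability at most $\e(3/4)^{l-1}$. Given those summands, it matters with probability at most $C\eta$. Therefore
$$\PP\{A(t)\ne A'(t)\}\le C\eta\sum_ll(3/4)^{l-1}\le C\eta.$$
Give $X$ and $Y$ the same service epochs. Then $X(t)=Y(t)$ if $A=A'$ at time $t$ and at all earlier service epochs. These epochs are independent of $(A,A')$, and their mean number is at most one. So $\PP\{X(t)\ne Y(t)\}\le C\eta$. Also, $Y$ and $Y^\kappa$ can be made identical on $[0,1]$ with probability at least $1-2|\kappa-1|$. We may thus take $\delta=C\eta+2|\kappa-1|$.

For dyadic $L$ with $1\le L\le L^*$, the Appendix shows that
\begin{align}
\langle\tau_L\rangle&\le C\eta\big[L^{-1/24}+(1-\rho)\sqrt L\,\big]+o(1)&&\text{if }\kappa=1+b,\label{t1}\\
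\langle\tau_L\rangle&\le C|\kappa-1|+o(1)&&\text{if $G$ is exponential}.\label{t2}
\end{align}
The bracket in \eqref{t1} has a bounded sum over these $L$, and there are at most $C\Lambda(\rho)$ of them. Lemma \ref{dy} now gives the following result, whose second part is the case $\epsilon=0$.

\begin{thm}\label{up}
For every $\rho\in(0,1)$,
$$d_S(X,Y^{1+b})\le Cp\epsilon+o(1).$$
Moreover, $\Delta(\kappa,\rho)\le C|\kappa-1|\Lambda(\rho)$ for $\frac12\le\kappa\le\frac32$.
\end{thm}

\section{Continuity and discontinuity of the queue-length processes}\label{main}

\subsection{Formulation of the main results}
The horizon $T>0$, the distribution $G$ and the network parameters are fixed as $N\to\infty$. Write $\Lambda_j(t)=\Lambda(\rho_j(t))$, and recall that $\psi(x)=x/(1+x)$.

\begin{thm}\label{T1}
Assume \eqref{alm} with $\epsilon\le\epsilon_0$. Then, for $j<k$,
\begin{align*}
\liminf_{N\to\infty}D_{j,N}&\ge\frac1T\int_0^T\psi\big(c|b_j|\Lambda_j(t)\big)\,\mathrm dt-Cp_j\epsilon,\\
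\limsup_{N\to\infty}D_{j,N}&\le\frac1T\int_0^T\min\big\{1,C|b_j|\Lambda_j(t)\big\}\,\mathrm dt+Cp_j\epsilon.
\end{align*}
\end{thm}

If $r=2/\lambda^2$, the upper bound is $Cp_j\epsilon$ at every load. Otherwise, for fixed $G$ and $p_j$, the lower bound tends to $1-Cp_j\epsilon$ as $\rho_j(T)\uparrow1$. Such loads occur when $\mu_j$ is near $\lambda p_j$ and either $T$ is small or $\mu_k$ is near $\lambda p_k$.

\begin{thm}\label{T2}
Let $j<k$, $0<\epsilon\le\epsilon_0$ and
$$\omega_j=\frac1T\int_0^T\min\{1,p_j\epsilon\Lambda_j(t)\}\,\mathrm dt.$$
Every $G$ satisfying \eqref{alm} has $\limsup_ND_{j,N}\le C\omega_j$. Conversely, there is an absolute constant $\rho_0<1$ with the following property. If $\rho_j(T)\ge\rho_0$, each of the classes NBU and NWU contains a distribution with mean $1/\lambda$ that satisfies \eqref{alm} and has $\liminf_ND_{j,N}\ge c\omega_j$.
\end{thm}

\begin{thm}\label{T3}
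Assume \eqref{alm} with $\epsilon\le\epsilon_0$, and let $r\ne2/\lambda^2$. For every fixed $M\ge0$ and every sequence of couplings,
$$
\lim_{N\to\infty}\int_0^T\PP\{|Q_{k,N}(t)-Q^0_{k,N}(t)|\le M\}\,\mathrm dt=0.
$$
In particular, $D_{k,N}\to1$.
\end{thm}

Note that $r=2/\lambda^2$ does not force $G$ to be exponential. One may add to $\e^{-\lambda x}$ a small multiple of any smooth function that has compact support in $(0,\infty)$ and is orthogonal to $1$ and $x$. We make no assertion about the bottleneck in that case.

\subsection{Reduction to constant load and the proof of the theorems}
Let $K(t)$ be the number of units in the hub. Let $K^*(t)$ be its value at the start of the current service, with $K^*=0$ when the hub is empty. Put $\Theta(t)=\int_0^tK^*(s)\,\mathrm ds$. The number of arrivals to station $j$ by time $t$ is $R_j(\Theta(t))$, where $R_j$ is the $p_j$-thinning of the renewal process with intervals $\zeta$. We need three facts.

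First, in probability,
\begin{equation}\label{fluid}
\sup_{t\le T}\big(|K^*(t)/N-\overline q(t)|+|Q_{k,N}(t)/N-1+\overline q(t)|\big)\to0.
\end{equation}
Indeed, by the law of large numbers, $Q_{j,N}/N$ is uniformly within $o(1)$ of the reflection at zero of $\lambda p_j\Theta(t)/N-\mu_jt$. For $j<k$ this function decreases, so $Q_{j,N}=o(N)$. Until $K$ falls below $N\overline q(T)/2$, the longest service in the hub lasts $o(1)$. Up to that time, therefore, $K^*=N-Q_{k,N}+o(N)$. The reflection map is Lipschitz, and
$$1-\overline q(t)=\lambda p_k\int_0^t\overline q(s)\,\mathrm ds-\mu_kt\ge0.$$
Gronwall's inequality gives \eqref{fluid} up to that time, which consequently exceeds $T$ with probability tending to one.

Second, for $j<k$ the variables $Q_{j,N}(t)$ are tight, uniformly in $t$ and $N$. Since $K^*\le N$, the arrivals in an interval of length $l/N$ are dominated by a copy of $1+R_j(l)$ that is independent of the service epochs in the interval. Splitting according to the start of the current busy period gives
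$$
\PP\{Q_{j,N}(t)>x\}\le\sum_{l\ge1}\PP\{1+R_j(l)-\Pi(\mu_j(l-1))>x\}.
$$
The terms decay exponentially in $l$ because $\lambda p_j<\mu_j$. So the sum tends to zero as $x\to\infty$.

Third, fix $S$ and consider a block $[t,t+S/(N\mu_j)]\subset[0,T]$, with time rescaled to $[0,S]$. Define $X$ on the block from the same initial state, variables $\zeta$, routing decisions and service epochs as $Q_{j,N}$, but with $K^*$ replaced by $N\overline q(t)$. Given the past, $X$ is the queue of Section \ref{frozen} with $p=p_j$ and $\rho=\rho_j(t)$. For $j=k$ the same description holds with $\rho>1$.

By \eqref{fluid}, there are $\delta_N\to0$ such that, with probability tending to one, the replacement moves each arrival in the block by at most $\delta_N$. The arrivals of $X$ are independent of the service epochs, and their mean number is bounded. So with probability tending to one, no service epoch lies within $\delta_N$ of an arrival of $X$. The two queues then agree outside these neighbourhoods. Thus, uniformly in $t$,
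\begin{equation}\label{loc}
\E\big[\text{fraction of the block on which }Q_{j,N}\ne X\big]\to0\qquad(N\to\infty).
\end{equation}

\medskip
\textit{Proof of Theorem \ref{T1}.}
Cut $[0,T]$ into blocks as above, ignoring a final piece of length $O(1/N)$. Let $\kappa=1+b_j$. In each block, conditionally on the past, couple $Q_{j,N}$ optimally with a copy of $Y^\kappa$ that starts empty and has load $\rho_j(t)$. These couplings can be chosen measurably \cite[Corollary 5.22]{Vi}. Draw each copy from its conditional law given the network's history to the end of its block. Its law given the earlier blocks is deterministic, so the copies are independent.

Let $N\to\infty$ and then $S\to\infty$. By \eqref{loc}, tightness and Theorem \ref{up}, the distance from $Q_{j,N}$ to the concatenated copies is at most $Cp_j\epsilon+o(1)$. In the same way, $Q^0_{j,N}$ is within $o(1)$ of a concatenation of independent copies of $Y$.

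The distance between the two concatenations is the average of $d_S(Y,Y^\kappa)$ over the blocks. Indeed, any coupling restricts to each block, and couplings of the blocks can be combined independently. For fixed $S$, the path laws on $[0,S]$ are continuous in $\rho$ in total variation, so $d_S(Y,Y^\kappa)$ is continuous in $\rho$. The average therefore converges to an integral over $t$ as $N\to\infty$. Dominated convergence as $S\to\infty$ gives
$$
\limsup_{N\to\infty}\Big|D_{j,N}-\frac1T\int_0^T\Delta(1+b_j,\rho_j(t))\,\mathrm dt\Big|\le Cp_j\epsilon.
$$
Now apply Theorems \ref{MM1} and \ref{up}. At times when $\Lambda_j(t)<\Lambda_0$, the quantity $\psi(c|b_j|\Lambda_j(t))$ is at most $Cp_j\epsilon$ by \eqref{xi}, and it is absorbed in the error. \qed

\medskip
\textit{Proof of Theorem \ref{T2}.}
The upper bound follows from Theorem \ref{T1} and \eqref{xi}. For the lower bound, take $a=\pm\epsilon$, $\theta=\lambda(1-a/2)$ and
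$$\overline G(x)=(1-a)\e^{-\theta x}+a\e^{-2\theta x}.$$
This distribution has mean $1/\lambda$. The function $\overline G_y$ has the same form, with $a$ replaced by a number $a_y$ between $0$ and $a$. Hence
$$\overline G_y(x)-\overline G(x)=(a-a_y)(\e^{-\theta x}-\e^{-2\theta x}).$$
So \eqref{alm} holds, and $G$ is NWU for $a>0$ and NBU for $a<0$. Moreover,
$$|b_j|=p_j\frac{|a|(1-a)}{(2-a)^2}\ge\frac{p_j\epsilon}8.$$
Theorem \ref{T1} gives $\liminf_ND_{j,N}\ge c\omega_j-Cp_j\epsilon$. Since $\rho_j(t)$ decreases in $t$, we have $\omega_j\ge p_j\epsilon\min\{1/\epsilon_0,\Lambda(\rho_0)\}$. The error is thus at most half the main term when $\epsilon_0$ and $1-\rho_0$ are small enough. \qed

\medskip
\textit{Proof of Theorem \ref{T3}.}
Fix $t_0>0$ and consider a block starting at $t\ge t_0$. Put $\rho=\rho_k(t)>1$. By \eqref{fluid}, the probability that the queue empties in the block tends to zero. By \eqref{loc}, its increments may therefore be replaced by $A(s)-\Pi(s)$. Here $A$ is a delayed renewal process with rate $\rho$ and squared coefficient of variation $1+2b_k$. Its delay has bounded mean, uniformly in the initial age.

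Subtract the drift $(\rho-1)s$, rescale time to $[0,1]$ and divide by $\sqrt S$. By the functional central limit theorem for renewal processes, the result converges in law to $\sigma B$ as $S\to\infty$, where $\sigma^2=1+\rho(1+2b_k)$. The convergence is uniform in the age and in $\rho\in[1,\rho_k(0)]$. The exponential network has the same drift, and its limit is $\sigma_0B$ with $\sigma_0^2=1+\rho$.

Both $\sigma$ and $\sigma_0$ exceed one, and $v=|\log(\sigma/\sigma_0)|$ lies in $[c|b_k|,1]$. For the two rescaled paths, $\chi_n$ is at most $\e^nM/\sqrt S$ plus the fraction of the block on which the queues differ by more than $M$. Average over the blocks, and let $N\to\infty$ and then $S\to\infty$. By \eqref{scale} and Theorem \ref{BM}, the upper limit of the integral in the theorem is at most
$$t_0+CT\e^{-c\sqrt{n|b_k|}}.$$
Since $b_k\ne0$, it remains to let $n\to\infty$ and $t_0\to0$. \qed

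\appendix
\section{Derivation of \eqref{t1} and \eqref{t2}}

Let $|f|\le V$ on $\{0,1,\dots\}$. Extend $f$ to $\mathbb Z$ by
$$f(-1-l)=\rho^lf(l)+(1-\rho)\sum_{0\le l'<l}\rho^{l'}f(l'),\qquad l\ge0.$$
This is an average of $f(0),\dots,f(l)$, so $|f|\le V$ on $\mathbb Z$. Also $\nabla f(-1-l)=-\rho^l\nabla f(-1+l)$.

Let $W(u)=\Pi'(\rho u)-\Pi(u)$ and $F_u(i)=\E f(i+W(u))$. Since $\PP\{W(u)=l\}=\rho^l\PP\{W(u)=-l\}$, we have $\nabla F_u(-1)=0$. So on $i\ge0$ the function $F_u$ solves the backward equation of the $M/M/1$ queue, and $F_u(i)=\E_if(Y(u))$.

For a Poisson variable $\Pi$ with mean $w$, summation by parts gives
\begin{equation}\label{ibp}
\E\nabla\phi(x-\Pi)=\E\big[(1-\Pi/w)\,\phi(x+1-\Pi)\big].
\end{equation}
For $u\le2L^*$ we have $\E V(i+W(u))^2\le CV(i)^2$. By \eqref{ibp} and the Cauchy--Schwarz inequality, $|\nabla F_u|\le C(1+u)^{-1/2}V$. The operator $\nabla$ commutes with the semigroup of $W$. Splitting $u$ into equal parts, we obtain on $\mathbb Z$
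\begin{equation}\label{der}
|\nabla^lF_u|\le C(1+u)^{-l/2}V,\qquad0\le l\le3,\quad u\le2L^*.
\end{equation}
In this range $1-\rho\le C(1+u)^{-1/2}$, and
$$\partial_uF_u(i)=\nabla^2F_u(i-1)-(1-\rho)\nabla F_u(i).$$
Hence $|\partial_uF_u|\le CV/(1+u)$, and $|F_L-F_{\kappa L}|\le C|\kappa-1|V$. Taking the supremum over $f$ and using \eqref{av} proves \eqref{t2}.

Now let $\kappa=1+b$. Put
$$u=L-s,\qquad f_s=F_{\kappa u},\qquad g_s=\nabla f_s,\qquad h_s(i)=g_s(i)-g_s(i-1).$$
On $i\ge0$ we have $\mathcal Lf_s=h_s-(1-\rho)g_s$ and $\mathcal Dg_s=-h_s\mathbf 1\{i>0\}$. Thus \eqref{id} becomes
\begin{equation}\label{err}
\begin{aligned}
\E_zf(X(L))-F_{\kappa L}(i)={}&\xi(0)g_0(i)+\E_z\int_0^L\big[b(1-\rho)g_s+\xi h_s\mathbf 1\{X=0\}\big]\mathrm ds\\
&+\E_z\int_0^L\big[\xi\,\partial_sg_s-(b+\xi)h_s\big]\mathrm ds-\E_z\xi(L)g_L(X(L)).
\end{aligned}
\end{equation}
All integrands are evaluated at time $s$ and state $X(s)$. By \eqref{der},
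$$
|g_s|\le\frac{CV}{(1+u)^{1/2}},\qquad|h_s|\le\frac{CV}{1+u},\qquad
|\partial_sg_s|+|\partial_sh_s|+|\mathcal Dh_s|\le\frac{CV}{(1+u)^{3/2}}.
$$
By \eqref{mom}, $\E_zV(X(s))^2\le CV(i)^2$ for $s\le L^*$. For $L\le2$ these bounds give $\tau_L\le C\eta V$, which suffices. So let $4\le L\le L^*$, which forces $\rho\ge\frac12$. Put $U=L^{1/12}$ and $w=L^{1/4}$, so that $U+w\le L$.

\smallskip
\textit{The first line of \eqref{err}.} Its right side is at most
\begin{equation}\label{p1}
C\eta\Big[V(i)\big(L^{-1/2}+(1-\rho)\sqrt L\big)+\int_0^L\frac{\PP_z\{X(s)=0\}}{1+L-s}\,\mathrm ds\Big]
\end{equation}
in absolute value.

\smallskip
\textit{The second line, for $s\le L-U$.} The term with $\partial_sg_s$ contributes at most $C\eta V(i)U^{-1/2}$. For the other term, let $\Gamma(s)$ be the integral of $b+\xi$ from time $s$ to the next reset. It vanishes just before a reset. Just after a reset, it is independent of the past and of the routing decision, and its mean is
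$$\frac p\rho\int_0^\infty\big[b+p(1-m(y))\big]\overline G(y)\,\mathrm dy=0.$$
This is where the value of $b$ is used. The jumps of $\Gamma(s)h_s(X(s))$ at resets therefore have mean zero, and
$$
\E_z\int_0^{L-U}(b+\xi)h_s\,\mathrm ds=-\big[\E_z\Gamma h_s\big]_0^{L-U}+\E_z\int_0^{L-U}\Gamma\,(\partial_s+\mathcal D)h_s\,\mathrm ds.
$$
Given the history of $Z$, the mean of $|\Gamma(s)|$ is at most $C\eta$. So this term is also at most $C\eta V(i)U^{-1/2}$ in absolute value.

\smallskip
\textit{The second line, for $s\ge L-U$.} Each of $h_s$, $\partial_sg_s$ and $g_L$ has the form $\nabla\phi$ with $|\phi|\le CV$ on $\mathbb Z$. It is multiplied by a function $\vartheta$ of $\alpha(s)$ with $|\vartheta|\le C\eta$. Let $A$ and $\Pi$ count the arrivals and the service epochs in $(s-w,s]$, and put
$$X^\circ=X(s-w)+A-\Pi.$$
The variable $\Pi$ is independent of $(X(s-w),A,\vartheta)$, and $-\Pi\le X^\circ\le X(s)$. By \eqref{ibp} and the Cauchy--Schwarz inequality,
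$$|\E_z\vartheta\nabla\phi(X^\circ)|\le C\eta w^{-1/2}V(i).$$
We have $X(s)=X^\circ$ unless a service epoch in $(s-w,s]$ finds the queue empty. In that case both $X(s)$ and $|X^\circ|$ are at most $A+\Pi$. Consequently
\begin{equation}\label{p3}
|\E_z\vartheta\nabla\phi(X(s))|\le C\eta\Big[w^{-1/2}V(i)+(1-\rho)w+\int_{s-w}^s\PP_z\{X(s')=0\}\,\mathrm ds'\Big].
\end{equation}
We integrate \eqref{p3} over $[L-U,L]$, and use it once more at $s=L$ for the last term of \eqref{err}.

\smallskip
None of these bounds depends on $f$, so their sum bounds $\tau_L(z)$. Substitute $z=Z(t)$, average over $t\in[0,S]$ and use \eqref{av}. This gives
$$
\langle\tau_L\rangle\le C\eta\Big[U^{-1/2}+Uw^{-1/2}+(1-\rho)\big(\sqrt L+\log(1+L)+Uw\big)\Big]+o(1).
$$
Since $U^{-1/2}=Uw^{-1/2}=L^{-1/24}$ and $Uw\le\sqrt L$, this is \eqref{t1}.

\end{document}
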